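# A Short Proof of a Corrected Mistake Bound for Gaussian Process Regression with Changepoints

Claude

*Autonomous unpublished manuscript*

**Abstract**—The main theorem of Grande, Walsh, Chowdhary, Ferguson and How bounds the number of inaccurate predictions that their algorithm, GP-NBC, makes between two changepoints. We show that the theorem cannot be proved as stated. The published algorithm can err on every round, and no learner achieves a bound independent of the time horizon, as the published bound is. We then prove a corrected theorem for a modified algorithm. Its bound has the original shape: a learning term that does not depend on the horizon, plus a detection term confined to the region that changed. The second term is logarithmic in the horizon, which is the optimal order. The proof uses one maximal inequality twice, followed by the triangle inequality.

**Index Terms**—Gaussian Processes, Changepoint Detection, Mistake Bounds

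## I. INTRODUCTION

A Gaussian Process (GP) [1] trained on a data stream becomes unreliable when the source of the data changes abruptly. The GP-NBC algorithm [2] responds by testing its working model against recent observations and restarting when they disagree. Its main guarantee, [2, Theorem 2], bounds the number of mistakes in each stationary phase, even for adversarial inputs.

The published argument has five steps. It relates error to predictive variance, bounds that variance on a cover, bounds a Kullback–Leibler (KL) divergence from below, concentrates two averages of likelihood ratios, and ends with a case analysis.

This paper does not give a simpler proof of that statement at full strength, because **the statement is false** (Propositions 1 and 2). It gives a short proof of a corrected statement (Theorem 2), which falls short of the original in three ways:

- The window length grows logarithmically with the horizon. This is unavoidable.
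- The algorithm has a different sparsification rule and a simpler test on fixed cells. The published sparsification rule provably has to change. We do not prove the same for the test.
- The mean functions are assumed to have bounded kernel norm, and the constants, logarithmic factors and covering numbers differ, as detailed in Section IV-C.

In return, the new theorem accounts for false alarms and for relearning after an alarm. It needs no Gaussian noise, no separation between the mean functions, no assumption on the error of the window model, and no minimum phase length. Neither predictive variances nor KL divergences appear in its proof.

The simplification comes from testing the *current* prediction against a local average. Once that average is accurate, a single mistake forces an alarm. We therefore never have to analyze a GP trained on data from several phases.

## II. PRELIMINARIES

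This section fixes the model, reviews earlier work, and states the one probabilistic tool that is used.

### A. Problem Definition

On round $t=1,\dots,T$ the learner receives $x_t$ in a compact set $U\subset\mathbb R^d$, predicts $\hat\mu_t(x_t)$, and observes $y_t=f_t(x_t)+\xi_t$. The round is a *mistake* if $|\hat\mu_t(x_t)-f_t(x_t)|>\epsilon_E$. The rounds split into $P$ unknown intervals, called *phases*, and $f_t$ is the same function throughout each phase.

An adversary may choose each input after seeing the past. Formally, for a filtration $(\mathcal F_t)$, the input $x_t$ is $\mathcal F_{t-1}$-measurable, $\xi_t$ is $\mathcal F_t$-measurable, and for some $R>0$,

$$\mathbb E[e^{\lambda\xi_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2R^2/2}\qquad(\lambda\in\mathbb R).\tag{1}$$

This covers both noise models of [2]: outputs in an interval of length $V_m$, with $R=V_m/2$, and heteroskedastic Gaussian noise of variance at most $R^2$.

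### B. Related Work

The only earlier proofs of the GP-NBC bound known to us are in [2] and its preliminary version [3]. A related stationary analysis appears in [4]. We retain from [2] the local windows, the two tolerances $\epsilon_F<\epsilon_E$, and the pigeonhole count over a cover.

For regression with adaptive inputs, the standard tool is the confidence ellipsoid of Abbasi-Yadkori, Pál and Szepesvári [5], extended to kernels in [6], [7]. The first two steps of Lemma 1 reprove it by the GP mixture argument of Chowdhury and Gopalan [7]. The last step replaces a local variance bound such as that of [8].

For changepoint detection, restarting when a windowed test fires is common in bandit problems, with finitely many arms [9] and with GPs [10]. Gafni, Iyengar and Zeevi [11] track a scalar mean without separation assumptions, and prove upper and lower regret bounds logarithmic in $T$. Proposition 2 adapts to mistake counts the change-of-measure lower bounds on detection delay of Lai [12] and of Huang and Veeravalli [13].

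### C. Gaussian Processes

Let $k\ge0$ be a continuous covariance kernel with $k(x,x)=1$, such as the Gaussian kernel $\exp(-\|x-x'\|^2/2\theta^2)$. Let $H$ be its reproducing kernel Hilbert space and write $\phi_x=k(x,\cdot)$, so that $g(x)=\langle g,\phi_x\rangle$ for $g\in H$. We make precise the requirement that the means can be modeled by a GP by assuming

$$\|f_t\|_H\le B\quad\text{for all }t.$$

For training inputs $(x_s)$ and outputs $y$, let $\Phi g=(g(x_s))_s$. The Gram matrix is $K=\Phi\Phi^*$. The GP mean with noise parameter $\omega^2>0$ is

$$\hat\mu=\Phi^*(K+\omega^2I)^{-1}y=A^{-1}\Phi^*y,\qquad A=\omega^2I+\Phi^*\Phi.\tag{2}$$

Let $\gamma_n$ be the maximum of $\frac12\log\det(I+K/\omega^2)$ over lists of at most $n$ inputs.

As in [2], $N_c(U,r)$ is the least number of balls of radius $r$ centered in $U$ that cover $U$, and $r(\nu)$ is the largest distance within which $1-k(x,c)^2\le\nu$. For an integer $q\ge1$, put

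$$\nu=\omega^2/q,\qquad N=N_c(U,r(\nu)),\qquad n=qN.$$

Partition $U$ into $N$ *cells* by assigning each point to a nearest center of a minimal cover. Let $a=\sqrt{\max(1-\nu,0)}$. A point $x$ with center $c$ has $k(x,c)\ge a$, so $\|\phi_x-a\phi_c\|_H^2\le1-a^2\le\nu$. Hence, for $x,x'$ in one cell and $g\in H$,

$$|g(x)-g(x')|\le2\omega\|g\|_H/\sqrt q.\tag{3}$$

### D. Hypothesis Testing

Ville's inequality [14] says that a nonnegative supermartingale starting at $1$ ever reaches $u>0$ with probability at most $1/u$. If each $g_s$ is $\mathcal F_{s-1}$-measurable, then by (1),

$$W_t=\exp\sum_{s\le t}\left(g_s\xi_s-\tfrac12R^2g_s^2\right)\tag{4}$$

is such a supermartingale. By Tonelli's theorem, so is any mixture of these processes.

## III. THE MODIFIED GP-NBC ALGORITHM

Fix $0\le\epsilon_F<\epsilon_E$ and $\delta\in(0,1)$, and set $b=(\epsilon_E-\epsilon_F)/3$. Choose integers $q$ and $m$ with

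$$q\ge\frac{36}{b^2}\left(\omega^2B^2+R^2\gamma_n+R^2\log\frac{6N}{\delta}\right),\tag{5}$$

$$m\ge\max\left\{q,\ \frac{8R^2}{b^2}\log\frac{6NT}{\delta}\right\}.\tag{6}$$

Both sides of (5) depend on $q$, and neither depends on $T$. Theorem 1 supplies a solution for the Gaussian kernel. For other kernels, our results apply whenever one exists.

Alarms divide time into *runs*. The window $S_t$ consists of the last $m$ rounds before $t$ in the current run whose inputs lie in the cell of $x_t$, or all such rounds if there are fewer. Let $\bar y_t$ be the average output in this window. Writing $p_a$ for the $\mathcal N(a,\omega^2)$ density, the generalized likelihood ratio statistic against the current prediction is

$$L_t=\max_a\frac1{|S_t|}\sum_{s\in S_t}\log\frac{p_a(y_s)}{p_{\hat\mu_t(x_t)}(y_s)}=\frac{(\bar y_t-\hat\mu_t(x_t))^2}{2\omega^2}.$$

---

**Algorithm 1** Modified GP-NBC

Start a run with an empty working model $GP_w$. On each round $t$:

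1. Predict the mean $\hat\mu_t(x_t)$ of $GP_w$, and observe $y_t$.
2. If $|S_t|<q$ (a *learning round*), add $(x_t,y_t)$ to $GP_w$.
3. Otherwise (a *test round*), raise an alarm if $L_t>2b^2/\omega^2$, that is, if $|\bar y_t-\hat\mu_t(x_t)|>2b$.
4. After an alarm, start a new run on round $t+1$ with an empty $GP_w$.

---

The learning rounds of a run are its first $q$ visits to each cell, so there are at most $n$ of them. Step 2 replaces the sparsification rule of [15] used in [2]. Model reuse plays no part in [2, Theorem 2] and is omitted.

The test in [2] averages stored likelihood ratios over a ball around $x_t$ and subtracts a running baseline. Stored ratios describe earlier states of $GP_w$, whereas $L_t$ describes the prediction actually made. Fixed cells ensure that an observation is assigned to its region before its noise is drawn.

## IV. THEORETICAL ANALYSIS

We first show why a correction is needed. We then prove that the working model is accurate when it is trained within one phase (Lemma 1) and that the window averages are accurate (Lemma 2). The mistake bound (Theorem 2) follows deterministically.

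### A. Motivation

Theorem 2 of [2] asserts that after a change from $f$ to $f'$, with probability $1-\delta_d-\delta_L$, the phase contains at most

$$n_0+(2m-1)\,N_c(U_E,r(\rho))\tag{7}$$

mistakes. Here $U_E=\{|f-f'|>\epsilon_E\}$, $\rho$ is the window radius, and

$$n_0=q_0\,N_c\big(U,r(\omega^2/q_0)\big),\qquad q_0=\frac{4V_m^2}{\epsilon_E^2}\log\frac2{\delta_1}.$$

The value of $m$ required there does not grow with the lengths of the phases.

Read literally, the hypotheses are inconsistent. The outputs are both bounded and Gaussian, and $\epsilon_F$ is both larger and smaller than $\epsilon_E$. We take $\epsilon_F<\epsilon_E$, as the text introducing that theorem does, and allow either noise model. Both counterexamples below use smooth means $\pm f$ that differ by more than $\epsilon_E$. The theorem places no restriction on the constant $\epsilon_{DS}$ in its realizability assumption.

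**Proposition 1** *With the sparsification tolerance $\epsilon_{tol}=\epsilon_E/(2V_m)$ prescribed in [2], GP-NBC can be made to err on every round, whatever its window length and threshold.*

*Proof:* Take the Gaussian kernel with $\theta=1$, and let $U=[-0.1,0.1]$, $V_m=1$ and $\epsilon_E=0.08$. Let the means be $\pm xe^{-x^2/2}$, which have norm $1$ in $H$.

For all $x,c\in U$ we have $1-k(x,c)^2<0.04=\epsilon_{tol}$, so no model ever accepts a second basis vector. Every model's mean is therefore a multiple of some $k(\cdot,c)$ and does not change sign. The true mean has opposite signs at $\pm0.1$, with absolute value above $0.099$. Whatever the noise, one of these two inputs produces a mistake, and the adversary chooses it. ■

A smaller tolerance would remove this example, but the next obstruction applies to every learner. Fix all inputs at one point $x_0$. Let $P_0,P_1$ be output laws whose means differ by more than $2\epsilon_E$, with

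$$c=\int(dP_1/dP_0)^2\,dP_0<\infty.$$

For example, use the means $\pm2\epsilon_Ek(\cdot,x_0)$, either with $\mathcal N(0,\omega^2)$ noise or, if $\epsilon_E<1/2$, with outputs in $\{-1,1\}$.

In scenario $0$, any fixed sequence of phases is followed by a $P_0$-phase that ends with $J$ blocks of $M+1$ rounds. Scenario $j\in\{1,\dots,J\}$ is identical until the start of block $j$, where a $P_1$-phase of at least $M+1$ rounds begins. Outputs are independent. Any prescribed minimum phase length can be respected.

**Proposition 2** *Let $\delta<1/2$. Suppose that in every scenario $j\ge1$, and for each of the last two phases, a learner makes at most $M$ mistakes in that phase with probability at least $1-\delta$. Then*

$$(M+1)\,c^{M+1}\ge(1-2\delta)^2J.$$

The proof is in Appendix A. Since $J$ can be of order $T/(M+1)$, every valid per-phase bound is $\Omega(\log T)$. In particular, no algorithm satisfies (7) with parameters independent of the horizon.

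### B. Stationary Analysis

Call a round *clean* if its run began in the same phase. The first lemma controls the working model on such rounds. A statement about a run that never starts is taken to be true.

**Lemma 1** *Fix $j\ge1$. With probability at least $1-\delta/3$, every clean test round $t$ of the $j$th run satisfies*

$$|\hat\mu_t(x_t)-f_t(x_t)|\le b.\tag{8}$$

*Proof:* We first bound the noise. Let $G$ be an independent, jointly measurable, centered GP with covariance $k$. In (4), take $g_s=G(x_s)/(R\omega)$ on the learning rounds of the run, and $g_s=0$ otherwise. Let $K$ and $\xi$ be the Gram matrix and noise vector of those rounds so far. Averaging over $G$ is a Gaussian integral, which factors in an eigenbasis of $K$ and gives

$$\mathbb E_GW_t=\det(I+K/\omega^2)^{-1/2}e^{Q/(2R^2)},\qquad Q=\xi^TK(K+\omega^2I)^{-1}\xi.$$

By Ville's inequality, with probability at least $1-\delta/3$ we have $Q\le2R^2(\gamma_n+\log(3/\delta))$ at all times.

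Next, on a clean round put $h=\hat\mu_t-f_t$. By (2), $Ah=\Phi^*\xi-\omega^2f_t$. Since $\|A^{-1/2}\Phi^*\xi\|_H^2=Q$ and $A\succeq\omega^2I$, we obtain

$$\omega^2\|h\|_H^2+\sum_sh(x_s)^2=\|A^{1/2}h\|_H^2\le2Q+2\omega^2B^2\le qb^2/9.\tag{9}$$

The sum is over the training inputs, and the last inequality follows from (5).

Finally, on a test round $q$ training inputs share the cell of $x_t$. By (9), one of them has $|h(x_s)|\le b/3$. By (9) and (3), $|h(x_t)-h(x_s)|\le2b/3$. Adding these gives (8). ■

The lemma does not involve $T$, so it yields the following counterpart of [2, Theorem 1].

**Theorem 1** *Suppose there are no changepoints and alarms are disabled. With probability at least $1-\delta$, Algorithm 1 makes at most $n=qN_c(U,r(\omega^2/q))$ mistakes over an infinite horizon.*

*For the Gaussian kernel with $U,\theta,\omega$ fixed, $N=O(q^{d/2})$, and (5) has a solution $q=O(D\log^{d+1}D)$, where $D=2+(\omega^2B^2+R^2\log(6/\delta))/b^2$.*

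*Proof:* Every round is clean and $b<\epsilon_E$, so by Lemma 1 only learning rounds can be mistakes. The growth estimates are proved in Appendix B. ■

### C. Nonstationary Analysis

The second lemma controls the windows, including those that straddle changepoints.

**Lemma 2** *Fix $j\ge1$. With probability at least $1-2\delta/3$, every test round $t\le T$ of the $j$th run satisfies*

$$\Big|\bar y_t-\frac1{|S_t|}\sum_{s\in S_t}f_s(x_t)\Big|\le b.\tag{10}$$

*Proof:* By (3) and (5), $|f_s(x_s)-f_s(x_t)|\le b/3$ for $s\in S_t$. It therefore suffices to show that the average noise in each tested window is at most $b/2$ in absolute value.

Fix a cell, a sign and an integer $i\ge0$. In (4), take $g_s=\pm b/(2R^2)$ on the run's visits to that cell after the first $i$, and $g_s=0$ otherwise. If the noise on visits $i+1,\dots,i+l$ has average beyond $b/2$ with the chosen sign, then $W$ reaches $\exp(lb^2/(8R^2))$.

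A tested window has either $i=0$ and $l\ge q$, or $1\le i<T$ and $l=m$. By Ville's inequality, (5) and (6), the total failure probability is at most

$$2Ne^{-qb^2/(8R^2)}+2NTe^{-mb^2/(8R^2)}\le2\delta/3.\qquad\blacksquare$$

Consider a phase with mean $f$, and the run that contains its first round. Let $U_F$ be the set of $x$ such that $|f_s(x)-f(x)|>\epsilon_F$ for some round $s$ of that run before the phase. Let $N_F\le N$ be the number of cells that meet $U_F$.

**Theorem 2** *With probability at least $1-P\delta$, Algorithm 1 satisfies the following in all $P$ phases simultaneously.*

1. *The first phase contains no alarm, and each later phase contains at most one. After that alarm, no test round of the phase is a mistake.*
2. *Every mistake is a learning round, or one of the first $m$ visits in the phase to a cell meeting $U_F$, or a round that raises an alarm.*
3. *The number of mistakes in the phase is at most*

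$$2n+mN_F+1.\tag{11}$$

*Proof:* With probability at least $1-P\delta$, both lemmas hold for each of the first $P$ runs. Assume this event.

On a clean test round of these runs, (8) and (10) place both $\hat\mu_t(x_t)$ and $\bar y_t$ within $b$ of $f_t(x_t)$. Such a round is neither a mistake nor an alarm. A run can therefore raise its alarm only in a later phase than the one in which it began. Hence the $j$th run begins in phase $j$ or later, and there are at most $P$ runs. All rounds of the first phase are clean, as are all rounds of a phase after an alarm in it. This proves part 1.

Let $t$ be a mistake on a test round, and suppose it is not among the first $m$ visits in its phase to a cell meeting $U_F$. Then either $x_t\notin U_F$, or the whole window $S_t$ lies in the current phase. In both cases $|f_s(x_t)-f_t(x_t)|\le\epsilon_F$ for every $s\in S_t$. By (10),

$$|\hat\mu_t(x_t)-\bar y_t|>\epsilon_E-\epsilon_F-b=2b,$$

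so round $t$ raises an alarm. This proves part 2.

By part 1, a phase meets at most two runs, so it has at most $2n$ learning rounds. Counting the three kinds of rounds in part 2 gives (11). ■

The setting of [2], a single change from $f$ to $f'$, is the case $P=2$ and $\delta=(\delta_d+\delta_L)/2$. Then $U_F=\{|f-f'|>\epsilon_F\}$. Since $m\ge q$, parts 1 and 2 give the alternative sought in [2]: after $m$ post-change visits to a cell, either the change is detected or the predictions in that cell are accurate. With the other parameters fixed and the least admissible $m$, the bound (11) is $O(\log T)$, matching Proposition 2.

Compared with (7), the bound (11) pays for learning twice, before and after the alarm. Its count per cell, $q$, uses $b$ in place of $\epsilon_E$ and includes $B$, $\gamma_n$ and $\log N$. Its detection term counts cells meeting $U_F$ in place of balls covering $U_E$.

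For bounded outputs, the expression (7) itself is valid for Algorithm 1 if $\delta_1$ may depend on the horizon. Choose $\delta_1$ so that $q_0=3m$. Then $n_0\ge3mN\ge2n+mN_F$, and the second term of (7) is at least $1$ whenever $U_E$ is nonempty.

Finally, sparsification is optional. If $GP_w$ is trained on every observation of its run, let the mixture in Lemma 1 range over all those rounds. Theorem 2 then holds with $\gamma_T$ in place of $\gamma_n$ in (5).

## V. CONCLUSIONS

The published mistake bound for GP-NBC fails for that algorithm, and no learner can attain its independence of the horizon. A bound of the same shape, with optimal logarithmic dependence on the horizon, holds when the current prediction is tested against a local average. Its proof needs only that a GP trained within one phase is accurate and that local averages concentrate. We leave open whether the original test, based on stored likelihood ratios, admits a comparable guarantee.

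## APPENDIX A: PROOF OF PROPOSITION 2

*Proof:* Call a prediction *far* if it is more than $\epsilon_E$ from the mean of $P_0$. Let $E_j$ be the event that the $P_0$-phase has at most $M$ far predictions before block $j$, and that block $j$ has at least one.

In scenario $j$, with probability at least $1-2\delta$, both phases have at most $M$ mistakes. One of the $M+1$ predictions in block $j$ is then accurate for $P_1$, and hence far. Thus $\Pr_j(E_j)\ge1-2\delta$.

At most $M+1$ of the events $E_j$ can occur together, since otherwise the last would be preceded by more than $M$ far predictions. So $\Pr_0(E_j)\le(M+1)/J$ for some $j$.

This event is determined by the end of block $j$. Up to that time, scenarios $0$ and $j$ differ in $M+1$ independent outputs, so their likelihood ratio has second moment $c^{M+1}$ under scenario $0$. The Cauchy–Schwarz inequality gives

$$(1-2\delta)^2\le\Pr\nolimits_j(E_j)^2\le c^{M+1}\Pr\nolimits_0(E_j)\le c^{M+1}(M+1)/J.\qquad\blacksquare$$

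## APPENDIX B: PROOF OF THE GROWTH ESTIMATES IN THEOREM 1

The bound on $\gamma_n$ below is due to Srinivas, Krause, Kakade and Seeger [16]. We include a standard truncation proof.

*Proof:* Since $1-e^{-u}\le u$, points at distance at most $\theta\sqrt\nu$ satisfy $1-k^2\le\nu$. Hence $N=O(q^{d/2})$.

Expand the kernel into positive semidefinite terms:

$$k(x,x')=e^{-(\|x\|^2+\|x'\|^2)/(2\theta^2)}\sum_{i\ge0}\frac{(x\cdot x'/\theta^2)^i}{i!}.$$

For at most $n$ inputs, write $K=K_0+K_1$, where $K_0$ collects the terms $i<p$. Then $K_0$ has rank at most $p^d$ and trace at most $n$. Each diagonal entry of $K_1$ is the probability that a Poisson variable $Z$ of mean $\|x\|^2/\theta^2$ is at least $p$. By Markov's inequality for $2^Z$, this is at most $e^z2^{-p}$, where $z=\max_U\|x\|^2/\theta^2$. Concavity of $\log\det$ gives

$$\log\det(I+K/\omega^2)\le\log\det(I+K_0/\omega^2)+\frac{\operatorname{tr}K_1}{\omega^2}\le p^d\log\Big(1+\frac n{\omega^2}\Big)+\frac{ne^z2^{-p}}{\omega^2}.$$

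Taking $p=\lceil\log_2n\rceil$ yields $\gamma_n=O(\log^{d+1}n)$. The right side of (5) is therefore $O(D\log^{d+1}q)$ for $q\ge2$. So (5) holds for $q=\lceil CD\log^{d+1}D\rceil$ with a sufficiently large constant $C$. ■
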